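\documentclass{IEEEtran}

\usepackage{cite,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\yp}{\mathbf{y}_{\mathrm{pred}}}
\newcommand{\typ}{\tilde{\mathbf{y}}_{\mathrm{pred}}}
\newcommand{\hyp}{\hat{\mathbf{y}}_{\mathrm{pred}}}
\newcommand{\dSN}{\delta_{\mathrm{SN}}}
\newcommand{\ssq}{\sigma_{\mathrm{sq}}}
\DeclareMathOperator{\col}{\mathbf{col}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of the Error Bounds for Data-Driven Output Predictors in the Output Error Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider output prediction for an LTI system from a Hankel matrix of offline data whose outputs carry bounded noise. Kaviani, Markovsky, and Ossareh gave two computable bounds on the prediction error, one for raw data and one for data de-noised by truncated singular value decomposition. Both assume persistently exciting data, a known system order and noise level, and a condition that a certain singular value of the data exceeds the noise. Their proof combines a state-space rank argument, Weyl's inequality, and Wedin's perturbation theorem for pseudoinverses. This paper derives both bounds, with the same hypotheses and constants, from one elementary lemma and without invoking those results. The idea is to represent the noise-free predictor by a matrix whose rows lie in the column space of the noisy data. The perturbation of the inverted matrix then contributes a single product to the error, as it would for an ordinary inverse. When the online data comes from a trajectory of the system, the lemma also gives a raw-data bound that is never larger than the original one and can tend to zero where the original diverges.
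\end{abstract}

\begin{IEEEkeywords}
Data-driven control, output prediction error bounds, pseudoinverse, truncated singular value decomposition
\end{IEEEkeywords}

\section{Introduction}

By the fundamental lemma of behavioral systems theory \cite{willems,identifiability}, the finite trajectories of an LTI system are spanned by the columns of a sufficiently rich data matrix. This gives a model-free output predictor \cite{simulation}, on which data-driven predictive controllers are built \cite{deepc}.

With noisy output measurements the predictor is inexact, and one needs to know by how much. A deterministic bound appears in \cite[Lemma~2]{berberich}, and confidence regions for Gaussian noise appear in \cite{yin}. Both involve constants of the underlying system. Kaviani, Markovsky, and Ossareh \cite[Theorems~1 and~2]{kmo} obtained bounds that can be evaluated from the noisy data, the noise level, and the system order. Their first theorem treats raw data, and their second treats data preprocessed by truncated singular value decomposition (TSVD). More recently, Jin and Coulson \cite{jin} bounded the error by a distance between behaviors, and De Persis and Tesi \cite{depersis} studied it for noisy trajectory libraries.

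The main step of the proof in \cite{kmo} is Wedin's inequality \cite{wedin}, quoted from \cite[Theorem~3.3]{stewart}: for matrices $A$ and $B$ of the same size,
\begin{equation}\label{eq:wedin}
\|B^\dagger-A^\dagger\|_F\le\sqrt2\max\{\|A^\dagger\|_2^2,\|B^\dagger\|_2^2\}\|B-A\|_F .
\end{equation}
To apply it, the rank of the noise-free matrix is found from a state-space model, and its smallest nonzero singular value is estimated by Weyl's inequality. The analysis in \cite{jin} likewise uses Weyl's inequality and the spectral-norm version of \eqref{eq:wedin}. Sharper forms of \eqref{eq:wedin} are known \cite{meng,xu}, but substituting them leaves the structure of the proof unchanged. We know of no other proof of the two theorems.

This paper proves both theorems, under their original hypotheses, without estimating a difference of pseudoinverses. In general, many matrices represent the same noise-free predictor. We choose one whose rows lie in the column space of the \emph{noisy} matrix being inverted. One use of the triangle inequality and a dimension count show that this representation exists and bound its norm. Both theorems then follow from a one-line identity.

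Two ingredients have precedents. Expressing an exact model in a basis of empirical singular vectors is a device from spectral learning, used by Hsu, Kakade, and Zhang \cite{hsu}. Writing the prediction error as an exact predictor applied to the noise is the approach of \cite{berberich} and \cite[Eq.~(27)]{yin}, and the non-uniqueness of that predictor is noted in \cite[Remark~3]{yin}. Our contribution is to use this freedom to remove the least-squares residual and, in the same step, obtain a norm bound computable from the data.

Section~\ref{sec:formulation} recalls the setting, and Section~\ref{sec:main} states the lemmas and the two theorems. Section~\ref{sec:analysis} compares the proofs and gives a sharper raw-data bound. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

We write $\col(X_1,\dots,X_k)$ for the vertical stack of $X_1,\dots,X_k$, $\im A$ for the column space of $A$, and $A^\dagger$ for its Moore--Penrose inverse. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. Singular values are ordered as $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, with $\sigma_i(A)=0$ for $i>\rank A$, and $\sigma_{\min}(A)$ is the smallest \emph{nonzero} one. We use three facts that can be read off the SVD: $AA^\dagger$ is the orthogonal projector onto $\im A$, $\|A^\dagger\|_2=1/\sigma_{\min}(A)$, and $A^\dagger=(A^\top A)^\dagger A^\top$.

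\section{Problem Formulation}\label{sec:formulation}

The setting is that of \cite{kmo}. An LTI system has order $n$, lag $\ell$, $m$ inputs, and $p$ outputs. Fix positive integers $T_p\ge\ell$ and $T_f$, and let $T=T_p+T_f$. From a noise-free trajectory of length $L$, form the Hankel matrix whose $M=L-T+1$ columns are its windows of length $T$. Separating inputs from outputs, and the first $T_p$ samples from the last $T_f$, gives
\[
\mathcal H=\col(H_1,Y_f),\qquad H_1=\col(U_p,U_f,Y_p).
\]
We assume throughout the persistency of excitation condition
\begin{equation}\label{eq:rank}
\rank\mathcal H=r,\qquad r\triangleq mT+n .
\end{equation}

The online data $h=\col(\mathbf u_{\mathrm{ini}},\mathbf u_{\mathrm{pred}},\mathbf y_{\mathrm{ini}})$ consists of past inputs, future inputs, and past outputs. The noise-free prediction is
\begin{equation}\label{eq:yp}
\yp=Y_fH_1^\dagger h .
\end{equation}
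Under \eqref{eq:rank}, $\im\mathcal H$ is the set of all trajectories of length $T$ \cite{identifiability}. Hence $h\in\im H_1$ when $h$ comes from a trajectory, which is the case of interest. Since \eqref{eq:yp} makes sense for every $h$, we nevertheless prove the two theorems for every $h$.

Each measured output entry, offline or online, has an error of magnitude at most $N$. The available data is
\begin{gather*}
\tilde H_1=\col(U_p,U_f,Y_p+\Delta_1),\qquad \tilde Y_f=Y_f+\Delta_2,\\
\tilde h=\col(\mathbf u_{\mathrm{ini}},\mathbf u_{\mathrm{pred}},\mathbf y_{\mathrm{ini}}+\delta),
\end{gather*}
where the entries of $\delta\in\mathbb R^{pT_p}$, $\Delta_1\in\mathbb R^{pT_p\times M}$, and $\Delta_2\in\mathbb R^{pT_f\times M}$ lie in $[-N,N]$.

Let $\Pi$ be the orthogonal projector onto the span of $r$ leading right singular vectors of $\col(\tilde H_1,\tilde Y_f)$. The rank-$r$ TSVD of this matrix has the blocks
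\begin{equation}\label{eq:tsvd}
\hat H_1=\tilde H_1\Pi,\qquad \hat Y_f=\tilde Y_f\Pi .
\end{equation}
The raw and de-noised predictions are
\[
\typ=\tilde Y_f\tilde H_1^\dagger\tilde h,\qquad
\hyp=\hat Y_f\hat H_1^\dagger\tilde h .
\]
The task is to bound their distances from $\yp$ in terms of the measured data, $n$, and $N$.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

Counting noisy entries gives
\begin{equation}\label{eq:eps}
\begin{aligned}
\|\tilde h-h\|_2&\le\varepsilon_0\triangleq\sqrt{pT_p}\,N,\\
\|\tilde H_1-H_1\|_F&\le\varepsilon_1\triangleq\sqrt{pT_pM}\,N,\\
\|\tilde Y_f-Y_f\|_F&\le\varepsilon_2\triangleq\sqrt{pT_fM}\,N,
\end{aligned}
\end{equation}
and therefore
\begin{equation}\label{eq:bars}
\|Y_f\|_2\le\bar Y\triangleq\|\tilde Y_f\|_F+\varepsilon_2,\quad
\|h\|_2\le\bar h\triangleq\|\tilde h\|_2+\varepsilon_0 .
\end{equation}
Following \cite{kmo}, define
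\begin{align*}
\dSN(B)&\triangleq\sigma_r(B)-\varepsilon_1,\\
\ssq(B)&\triangleq\max\{\dSN(B)^{-2},\,\sigma_{\min}(B)^{-2}\}.
\end{align*}
Finally, set $c=1$ if $h\in\im H_1$, and $c=\sqrt2$ otherwise.

The first lemma selects the representation of the noise-free predictor.

\begin{lemma}\label{lem:K}
Let $B\in\{\tilde H_1,\hat H_1\}$ satisfy $\dSN(B)>0$. Then there is a matrix $K$ such that
\[
KH_1=Y_f,\qquad KBB^\dagger=K,\qquad \|K\|_2\le\frac{\bar Y}{\dSN(B)} .
\]
\end{lemma}
\begin{proof}
The proof is in Section~\ref{app:K}.
\end{proof}

The first property says that $K$ is an exact predictor: if $h\in\im H_1$, then $Kh=KH_1H_1^\dagger h=\yp$. The second says that $B^\dagger$ acts as a right inverse of $B$ after multiplication by $K$, whatever the rank of $B$. Together they give
\begin{equation}\label{eq:key}
\boxed{\;Y_fB^\dagger-K=K(H_1-B)B^\dagger .\;}
\end{equation}
Taking norms leads to the second lemma.

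\begin{lemma}\label{lem:core}
Let $B\in\{\tilde H_1,\hat H_1\}$ satisfy $\dSN(B)>0$. Then
\[
\|Y_fB^\dagger h-\yp\|_2\le c\,\ssq(B)\,\bar Y\,\|B-H_1\|_2\,\|h\|_2 .
\]
\end{lemma}
\begin{proof}
The proof is in Section~\ref{app:core}.
\end{proof}

\subsection{Upper bound on $\|\typ-\yp\|_2$}

Taking $B=\tilde H_1$ gives the bound for raw data.

\begin{theorem}\label{thm:raw}
Assume \eqref{eq:rank} and $\dSN(\tilde H_1)>0$. Then
\begin{align}\label{eq:raw}
\|\typ-\yp\|_2\le{}& c\,\ssq(\tilde H_1)\,\varepsilon_1\bar Y\bar h
+\|\tilde H_1^\dagger\|_F\,\varepsilon_0\bar Y\nonumber\\
&+\varepsilon_2\|\tilde H_1^\dagger\tilde h\|_2 .
\end{align}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app:raw}.
\end{proof}

With $c$ replaced by its upper bound $\sqrt2$, this is exactly \cite[Theorem~1]{kmo}. In particular, $\tilde H_1$ need not have rank $r$ or full row rank.

\subsection{Upper bound on $\|\hyp-\yp\|_2$}

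Taking $B=\hat H_1$ gives the bound for de-noised data.

\begin{theorem}\label{thm:tsvd}
Assume \eqref{eq:rank} and $\dSN(\hat H_1)>0$. Then
\begin{align}\label{eq:tsvdbound}
\|\hyp-\yp\|_2\le{}&\frac{c\,\bar Y\bar h}{\dSN(\hat H_1)^2}
\bigl(\|\hat H_1-\tilde H_1\|_F+\varepsilon_1\bigr)\nonumber\\
&+\|\hat H_1^\dagger\|_F\,\bar h\bigl(\|\hat Y_f-\tilde Y_f\|_F+\varepsilon_2\bigr)\nonumber\\
&+\|\hat Y_f\hat H_1^\dagger\|_F\,\varepsilon_0 .
\end{align}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app:tsvd}.
\end{proof}

With $c$ replaced by $\sqrt2$, this is exactly \cite[Theorem~2]{kmo}.

\begin{remark}
The noise enters the proofs only through \eqref{eq:eps}. If the input entries also have errors of magnitude at most $N$, it suffices to replace $pT_p$ by $pT_p+mT$ in $\varepsilon_0$ and $\varepsilon_1$. This recovers the errors-in-variables bounds of \cite[Remark~4]{kmo}.
\end{remark}

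\begin{remark}
We do not claim the constant $c=1$ as new. Meng and Zheng \cite{meng} removed the factor $\sqrt2$ from \eqref{eq:wedin}, and using their theorem in the proof of \cite{kmo} gives the constant $1$ for every $h$.
\end{remark}

\section{Analysis of the Bounds}\label{sec:analysis}

The proofs of Theorems~\ref{thm:raw} and~\ref{thm:tsvd} do not depend on this section.

\textbf{Comparison of the proofs:} With $E=B-A$, inequality \eqref{eq:wedin} rests on the decomposition \cite{wedin,stewart}
\begin{align}\label{eq:three}
B^\dagger-A^\dagger={}&-B^\dagger EA^\dagger+(B^\top B)^\dagger E^\top(I-AA^\dagger)\nonumber\\
&+(I-B^\dagger B)E^\top(AA^\top)^\dagger .
\end{align}
Its three terms must be estimated jointly, using orthogonality, to reach the constant $\sqrt2$. For online data from a trajectory, the single product in \eqref{eq:key} replaces all of this. For other $h$, the component orthogonal to $\im H_1$ takes one more line, which is the computation behind the middle term of \eqref{eq:three}.

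The construction of $K$ also replaces the two preparatory steps of \cite{kmo}. Its only estimate, \eqref{eq:lower} below, is the elementary one underlying Weyl's inequality. Keeping track of the subspace on which it holds is what yields $KBB^\dagger=K$. The same estimate forces $\rank H_1=r$, so the state-space argument of \cite[Lemma~2]{kmo} is not needed, and the assumption $T_p\ge\ell$ is never used. The only steps retained from \cite{kmo} are \eqref{eq:eps}, \eqref{eq:bars}, and the final splitting of each error into three summands.

\textbf{A sharper bound for raw data:} As observed in \cite{kmo}, the right side of \eqref{eq:raw} diverges as $N\to0$ if $\rank\tilde H_1>r$ and $Y_f$ and $h$ are nonzero. The cause is the factor $\sigma_{\min}(\tilde H_1)^{-2}$. Applying \eqref{eq:key} to $\tilde h$ instead of $h$ avoids this factor.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:rank}, $\dSN(\tilde H_1)>0$, and $h\in\im H_1$. Let $\tilde g=\tilde H_1^\dagger\tilde h$. Then
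\begin{equation}\label{eq:sharp}
\|\typ-\yp\|_2\le
\frac{\bar Y\,(\varepsilon_0+\varepsilon_1\|\tilde g\|_2)}{\dSN(\tilde H_1)}
+\varepsilon_2\|\tilde g\|_2 ,
\end{equation}
and the right side is at most that of \eqref{eq:raw}.
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app:sharp}.
\end{proof}

\textbf{An example:} Take the system $y(t+1)=u(t)$ with $T_p=2$ and $T_f=1$, so that $r=4$. On $t=0,\dots,6$, let the offline input and output be unit impulses at $t=2$ and $t=3$, respectively. Then $M=5$ and \eqref{eq:rank} holds. Let the only measurement error be $+N$ in the offline output at $t=5$, where $0<N<1/\sqrt{10}$. In the standard basis of $\mathbb R^5$,
\[
\tilde H_1^\top=[\,e_3,\ e_2,\ e_1,\ e_4,\ e_3+Ne_5\,],\qquad
\tilde Y_f^\top=e_2+Ne_4 .
\]
For zero online input and $\mathbf y_{\mathrm{ini}}=\col(1,0)$, we have $h=\tilde h=\tilde g=e_4$, and the prediction error equals $N$.

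Three singular values of $\tilde H_1$ equal $1$. The other two have product $N$, and the larger is at least $\sqrt2$. Hence $\dSN(\tilde H_1)=1-\sqrt{10}\,N$ and $\ssq(\tilde H_1)\ge2/N^2$. The right side of \eqref{eq:raw} is therefore at least $2\sqrt{10}/N$, whereas that of \eqref{eq:sharp} is $(\sqrt2+\sqrt5+\sqrt{10})N+O(N^2)$. At $N=10^{-3}$, the first exceeds $6000$ and the second is below $0.007$.

\section{Conclusions and Future Work}\label{sec:conclusion}

Under their original rank and signal-to-noise conditions, both bounds of \cite{kmo} follow from a suitable choice of the matrix that represents the noise-free predictor. No perturbation theorem for pseudoinverses and no state-space model is required. For online data from a trajectory, the same choice gives the sharper bound \eqref{eq:sharp}. A natural next question is whether it also simplifies the analysis of regularized predictors, for which the cancellation $KBB^\dagger=K$ is no longer directly available.

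\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:K}}\label{app:K}

Let $S$ be the span of $r$ leading left singular vectors of $B$. Since $\sigma_r(B)>0$, we have $S\subseteq\im B$. By \eqref{eq:tsvd}, $B^\top$ equals $\tilde H_1^\top$ or $\Pi\tilde H_1^\top$. Thus, for every $w\in S$,
\begin{align}\label{eq:lower}
\|H_1^\top w\|_2&\ge\|\tilde H_1^\top w\|_2-\varepsilon_1\|w\|_2\nonumber\\
&\ge\|B^\top w\|_2-\varepsilon_1\|w\|_2\ge\dSN(B)\|w\|_2 .
\end{align}
So $H_1^\top$ maps $S$ injectively into $\im\mathcal H^\top$. Both spaces have dimension $r$, so the map is onto. The columns of $Y_f^\top$ lie in $\im\mathcal H^\top$, and hence $Y_f^\top=H_1^\top K^\top$ for some matrix $K^\top$ with columns in $S$.

As $S\subseteq\im B$, this matrix satisfies $KBB^\dagger=K$. Putting $w=K^\top v$ in \eqref{eq:lower} gives $\dSN(B)\|K^\top v\|_2\le\|Y_f^\top v\|_2\le\bar Y\|v\|_2$ for all $v$, which is the norm bound. \qed

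\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

If $h\in\im H_1$, then $\yp=Kh$, so \eqref{eq:key} and Lemma~\ref{lem:K} give
\[
\|Y_fB^\dagger h-\yp\|_2\le
\frac{\bar Y\,\|B-H_1\|_2\,\|h\|_2}{\dSN(B)\,\sigma_{\min}(B)} .
\]
This proves the claim with $c=1$.

If $h\perp\im H_1$, then $\yp=0$ and $B^\dagger h=(B^\top B)^\dagger(B-H_1)^\top h$, so the same estimate holds with denominator $\sigma_{\min}(B)^2$. A general $h$ is an orthogonal sum $h'+h''$ of vectors of these two kinds. The error is linear in $h$, both denominators are at least $1/\ssq(B)$, and $\|h'\|_2+\|h''\|_2\le\sqrt2\|h\|_2$. \qed

\subsection{Proof of Theorem~\ref{thm:raw}}\label{app:raw}

Write
\begin{align*}
\typ-\yp={}&(Y_f\tilde H_1^\dagger h-\yp)\\
&+Y_f\tilde H_1^\dagger(\tilde h-h)+\Delta_2\tilde H_1^\dagger\tilde h .
\end{align*}
Apply Lemma~\ref{lem:core} with $B=\tilde H_1$ to the first summand. By \eqref{eq:eps} and \eqref{eq:bars}, the three summands are then bounded in norm by the three terms of \eqref{eq:raw}, in order. \qed

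\subsection{Proof of Theorem~\ref{thm:tsvd}}\label{app:tsvd}

Since $\rank\hat H_1\le r$ and $\sigma_r(\hat H_1)\ge\dSN(\hat H_1)>0$, we have $\sigma_{\min}(\hat H_1)=\sigma_r(\hat H_1)$ and $\ssq(\hat H_1)=\dSN(\hat H_1)^{-2}$. Write
\begin{align*}
\hyp-\yp={}&(Y_f\hat H_1^\dagger h-\yp)\\
&+(\hat Y_f-Y_f)\hat H_1^\dagger h+\hat Y_f\hat H_1^\dagger(\tilde h-h).
\end{align*}
Apply Lemma~\ref{lem:core} with $B=\hat H_1$ to the first summand, and use
\begin{align*}
\|\hat H_1-H_1\|_2&\le\|\hat H_1-\tilde H_1\|_F+\varepsilon_1,\\
\|\hat Y_f-Y_f\|_2&\le\|\hat Y_f-\tilde Y_f\|_F+\varepsilon_2 .
\end{align*}
With \eqref{eq:eps} and \eqref{eq:bars}, this gives the three terms of \eqref{eq:tsvdbound}, in order. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Multiply \eqref{eq:key}, with $B=\tilde H_1$, by $\tilde h$. Since $\yp=Kh$ and $\typ=Y_f\tilde g+\Delta_2\tilde g$, we obtain
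\[
\typ-\yp=K(\tilde h-h)+K(H_1-\tilde H_1)\tilde g+\Delta_2\tilde g .
\]
This is the counterpart of \cite[Eq.~(27)]{yin}, with no residual term. Lemma~\ref{lem:K} and \eqref{eq:eps} now give \eqref{eq:sharp}.

For the comparison, let $s=\sigma_r(\tilde H_1)$ and $d=\dSN(\tilde H_1)=s-\varepsilon_1$. Then
\begin{gather*}
\frac1d=\frac1s+\frac{\varepsilon_1}{sd}\le\|\tilde H_1^\dagger\|_F+\varepsilon_1\ssq(\tilde H_1),\\
\frac{\|\tilde g\|_2}{d}\le\frac{\|\tilde h\|_2}{d\,\sigma_{\min}(\tilde H_1)}\le\ssq(\tilde H_1)\|\tilde h\|_2 .
\end{gather*}
Multiply the first line by $\bar Y\varepsilon_0$ and the second by $\bar Y\varepsilon_1$, sum them, and add $\varepsilon_2\|\tilde g\|_2$ to both sides. The result says that the right side of \eqref{eq:sharp} is at most that of \eqref{eq:raw} with $c=1$. \qed

\end{document}
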